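# Square-root lower bounds for path following on semidefinite relaxations of generic 0–1 quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal–dual path-following methods for semidefinite programming (SDP) reduce the duality gap by a constant factor in $O(\sqrt n)$ iterations. This bound is commonly viewed as a worst-case artifact, which long steps avoid on typical data. We show that it is attained on the standard relaxation of almost every 0–1 quadratic program.

Take an arbitrary objective matrix and add Gaussian noise of any fixed relative spectral norm. With probability exponentially close to one, every feasible method that keeps the eigenvalue ratio of $XS$ bounded along its line segments needs $\Omega(\sqrt n)$ iterations to cross a fixed range of relative duality gaps, whatever its search directions. Polynomial arcs of fixed degree $p$ need $\Omega(n^{1/(4p)})$ iterations. For the NT and HKM directions, the $\Omega(\sqrt n)$ bound extends to the wide one-sided neighbourhood. There we assume equal primal and dual step lengths, centering parameters bounded away from one, and a well-centered start of standard size. The step rule is otherwise arbitrary. All three bounds follow from one deterministic condition on the data.

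*AMS classification:* 90C22; 90C51; 90C60; 15A42

*Keywords:* Semidefinite programming; Path following; Search directions; Lower bounds; Smoothed analysis; 0–1 quadratic programming

## 1. Introduction

A primal–dual path-following method for SDP combines a search direction with a neighbourhood of the central path. The best known directions are AHO [1], HKM and its dual [8,9,11], and NT [15]. All belong to the Monteiro–Zhang (MZ) family [14]. Improving on [13], Tunçel and Wolkowicz [19] proved that every MZ direction exists whenever the condition number of $S^{1/2}XS^{1/2}$ is at most 9. They also proved that existence of the AHO direction is a generic property.

Such a condition number neighbourhood is much larger than the Frobenius neighbourhoods that give the $O(\sqrt n\log(1/\epsilon))$ iteration bound [12]. Its appeal is that it leaves room for long steps. Since the directions exist there, and since their singularities disappear under perturbation, it is natural to ask whether long steps are also generic.

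Work on linear programming (LP) suggests that they are. The heuristic analysis of Mizuno, Todd and Ye [10] anticipates $O(\log n)$ iterations per digit in large neighbourhoods; see [3,20] for rigorous probabilistic bounds. The classical lower bounds come from specially built programs. They include the $\Omega(n^{1/3})$ bound of Todd and Ye [18], the redundant Klee–Minty cubes of [6], and the tropical examples of [2]. Dunagan, Spielman and Teng [7, Section 1.7] asked whether bounds like that of [18] can hold for well-conditioned programs. A $\sqrt n$ lower bound on every instance is known for primal–dual steps confined to Dikin ellipsoids [16], but it does not apply to long steps.

We show that, for one of the basic applications of SDP, slow convergence is the generic behaviour. The instances are the relaxations [17] of quadratic programs in binary variables. We need only that the linear term of the objective is not negligible. A random perturbation of any 0–1 quadratic program creates such a term. To our knowledge, these are the first lower bounds of the optimal order $\sqrt n$ for unrestricted step lengths on typical instances of a standard SDP model.

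We take from [2] the idea of counting the segments of a polygonal path in a neighbourhood. The underlying geometric fact is classical: a polygon that stays within distance $\eta$ of a curved arc has $\Omega(\eta^{-1/2})$ sides.

Section 1.1 fixes the notation and summarizes the results. Section 2 contains the matrix inequalities. The bounds for condition number neighbourhoods are in Section 3, and their genericity is proved in Section 4. Section 5 treats the wide neighbourhood.

### 1.1. Preliminaries and summary of results

#### 1.1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e$ for the vector of ones. For symmetric matrices, $\langle A,B\rangle:=\operatorname{trace}AB$ and $A\circ B:=\frac12(AB+BA)$.

The problem $\max\{z^TQz+2c^Tz:\ z^TA_iz=b_i,\ i=1,\dots,m\}$, with $z\in\mathbb R^n$, has the relaxation

$$
\text{(P)}\quad \max\ \langle C,X\rangle\quad\text{s.t.}\quad X=\begin{pmatrix}1&x^T\\ x&xx^T+\Sigma\end{pmatrix}\succeq0,\quad \langle A_i,xx^T+\Sigma\rangle=b_i,
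$$

$$
\text{(D)}\quad \min\ t+b^Ty\quad\text{s.t.}\quad S=\begin{pmatrix}t&-c^T\\-c&T\end{pmatrix}\succeq0,\quad T=\sum_i y_iA_i-Q,
$$

where $C:=\begin{pmatrix}0&c^T\\c&Q\end{pmatrix}$. The constraints are linear in $X$, and $x,\Sigma$ are defined by the display. In the *binary case*, the constraints are $z_i^2=1$, so that $T=Y-Q$ with $Y:=\operatorname{Diag}(y)$.

All pairs $(X,S)$ below are feasible and positive definite. We put

$$
\mu:=\frac{\langle X,S\rangle}{n+1},\quad \lambda:=\lambda_{\min}(XS),\quad \omega:=\lambda_{\max}(XS),\quad d:=\|X^{1/2}SX^{1/2}-\mu I\|_F .
$$

Thus $\lambda\le\mu\le\omega$, and the central path is given by $d=0$. For $\gamma\ge1$ and $0<\beta\le1$, the *condition number neighbourhood* and the *wide neighbourhood* are

$$
\mathcal N(\gamma):=\{(X,S):\omega\le\gamma\lambda\},\qquad \mathcal N^-(\beta):=\{(X,S):\lambda\ge\beta\mu\}.
$$

Our hypothesis on the data, for $0<\theta\le1$, is

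$$
(\mathrm H_\theta)\qquad \text{binary case},\quad \|Q\|\le1,\quad \|c\|\le\sqrt n,\quad \|c\|_1\ge\theta n .
$$

The substitution $u=(e+z)/2$ turns the 0–1 program $\max\{u^TQu:u\in\{0,1\}^n\}$ into the binary case with $c=Qe$. After scaling $Q$, only the last inequality in $(\mathrm H_\theta)$ is a restriction. Under $(\mathrm H_\theta)$ we have $|\langle C,X\rangle|\le3n$, so $\mu\le4$ is a very weak stopping test.

#### 1.1.2. Condition number neighbourhoods

Assume $(\mathrm H_\theta)$. Every polygonal path in $\mathcal N(\gamma)$ from $\mu\ge96\gamma/\theta^2$ to $\mu\le4$ has at least

$$
\frac{\theta^2\sqrt n}{136\,\gamma}-\frac12 \tag{1.1}
$$

segments; see Theorem 3.2. This applies to every search direction in the neighbourhood $\mathcal N(9)$ of [19]. Replacing 9 by a larger constant does not change the order. The exponent is optimal, since short-step methods reduce $\mu$ by a constant factor in $O(\sqrt n)$ iterations [12]. Theorem 3.3 gives the bound for polynomial arcs.

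Theorem 4.1 shows that Gaussian noise of relative size $\delta\le1$, added to any 0–1 program, yields $(\mathrm H_{\delta/8})$ with probability at least $1-3e^{-n/50}$.

#### 1.1.3. The wide neighbourhood

There is no purely geometric bound in $\mathcal N^-(\beta)$. Consider the segment between two central points with parameters $\mu_0\ge\mu_1$. Operator convexity of the inverse gives $X\succeq\mu_1S^{-1}$ on it, so it lies in $\mathcal N^-(\mu_1/\mu_0)$.

We show that NT and HKM steps cannot use these shortcuts, because they cannot make $\omega/\mu$ large. Under $(\mathrm H_\theta)$, Theorem 5.2 gives an $\Omega(\sqrt n)$ bound for every rule that chooses a common primal and dual step length. It assumes a well-centered start with $\mu$ between a large constant and $O(\sqrt n)$, and centering parameters bounded away from one. The last assumption is not needed if the initial value of $\mu$ is bounded.

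#### 1.1.4. Examples

**Example 1.1.** Let $Q=0$ and $c=e$ in the binary case. On the central path, $y=\eta e$ with $\eta-1/\eta=\mu$, and $t=n/\eta+\mu$. For bounded $\mu$, the point $(\eta,t/n)$ therefore moves along a hyperbola at distance $O(1/n)$. This is the source of the factor $\sqrt n$.

**Example 1.2.** Let $A$ be the adjacency matrix of a $k$-regular graph, $k\ge2$. The stability number of the graph is $\max\{u^T(I-A)u:u\in\{0,1\}^n\}$. With $Q=(I-A)/(k+1)$ and $c=Qe$, condition $(\mathrm H_{1/3})$ holds for every such graph.

**Example 1.3.** For Max-Cut, $Q$ is a Laplacian and $c=Qe=0$. This exceptional case is not covered by our bounds.

## 2. Linear algebra results

### 2.1. The spectrum of $XS$ after a Newton step

This subsection applies to every SDP, with $\mu$ the mean eigenvalue of $XS$. Let $\mathcal L$ be the null space of the primal constraints. A *Newton step* with length $\alpha\in[0,1]$ and centering parameter $\sigma\in[0,1]$ leads to $X_+=X+\Delta X\succ0$ and $S_+=S+\Delta S\succ0$, where $\Delta X\in\mathcal L$, $\Delta S\in\mathcal L^\perp$, and

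$$
\hat S\circ\Delta\hat X+\hat X\circ\Delta\hat S=\alpha(\sigma\mu I-W). \tag{2.1}
$$

Hats denote the scaling $X\mapsto PXP^T$, $S\mapsto P^{-T}SP^{-1}$. For the HKM, dual HKM and NT directions, respectively, $P$ is chosen so that

$$
(\hat X,\hat S)=(W,I),\quad (I,W),\quad (W^{1/2},W^{1/2}).
$$

Here $W$ is symmetric and has the spectrum of $XS$. Only these three choices are called Newton steps below. With $a:=\alpha(1-\sigma)$, we have $\mu_+=(1-a)\mu$.

**Lemma 2.1.** *Let $\lambda\ge\beta\mu$, and put $\Gamma:=576\beta^{-4}$ and $w:=\max\{\omega,\Gamma\mu\}$. Every Newton step satisfies*

$$
\omega_+\le\frac{w}{1+a}. \tag{2.2}
$$

*If $\mu=1$, then also $\|\hat X_+\|,\|\hat S_+\|\le6\omega/\beta$.*

**Proof.** Rescale $S$ so that $\mu=1$, and put $\nu:=\alpha\sigma=\alpha-a$.

For NT, (2.1) gives $\hat X_++\hat S_+=(2-\alpha)W^{1/2}+\nu W^{-1/2}$. This proves the norm bounds. Since $w\ge1/\beta$, the sum is at most $2qI$, where $q:=(1-a/2)\sqrt w$. As in the arithmetic–geometric mean inequality [4],

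$$
\hat X_+\preceq 2qI-\hat S_+\preceq q^2\hat S_+^{-1}.
$$

Now (2.2) follows from $(1-a/2)^2(1+a)\le1$.

For HKM, put $Z:=\hat S_+$. Then

$$
0\prec\hat X_+=(2-\alpha)W+\nu I-W\circ Z. \tag{2.3}
$$

Let $2F$ and $E$ be the positive and negative parts of $3I-Z$, so that $Z=3I-2F+E$. Let $\Pi$ be the orthogonal projector onto the range of $E$.

If $E\ne0$, testing (2.3) with a top eigenvector of $Z$ gives $\beta(\|Z\|-2)\le\nu$. In all cases, then, $\|E\|\le\nu/\beta$ and $\|Z\|\le3/\beta$. The norm bounds follow from this and (2.3).

Next compress (2.3) to the range of $\Pi$, where $Z-(2-\alpha)I\succeq I$. Testing with a top eigenvector of $\Pi W\Pi$ gives $\|\Pi W\Pi\|\le\nu\le1$. Therefore $\|W\Pi\|\le\sqrt w$, and

$$
\nu I-W\circ E\preceq\frac{2\nu\sqrt w}{\beta}I\preceq\frac{6\nu\sqrt w}{\beta^2}Z^{-1}\preceq\frac{\nu w}4Z^{-1}.
$$

We have $F^2\preceq Z^{-1}$, because $z(3-z)^2\le4$ on $[0,3]$. Expanding $((1+\alpha)I-F)W((1+\alpha)I-F)\succeq0$ gives

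$$
2W\circ F-(1+\alpha)W\preceq\frac{FWF}{1+\alpha}\preceq\frac{w}{1+\alpha}Z^{-1}.
$$

The left-hand sides of the last two displays add up to $\hat X_+$. Since $\frac1{1+\alpha}+\frac\nu4\le\frac1{1+a}$, we get (2.2). For dual HKM, exchange $X$ and $S$. □

The lemma also applies to every shorter step. Hence $\lambda_{\max}\le w$ along the whole segment from $(X,S)$ to $(X_+,S_+)$.

The next lemma controls $d$ in terms of

$$
g:=\min_{Z\in\mathcal L^\perp}\|X^{1/2}(S-Z)X^{1/2}\|_F .
$$

**Lemma 2.2.** *Let $\beta\mu\le\lambda\le\omega\le\rho\mu$. There is a constant $B=B(\beta,\rho)$ such that every Newton step satisfies*

$$
\|X^{1/2}(\Delta S+aS)X^{1/2}\|_F\le B\alpha(d+g), \tag{2.4}
$$

$$
d_+^2\le d^2+B\alpha^2(d^2+g^2). \tag{2.5}
$$

**Proof.** By homogeneity we may take $\mu=1$. All implied constants depend only on $\beta$ and $\rho$. The spectra of $\hat X$ and $\hat S$ then lie in a fixed compact subinterval of $(0,\infty)$. With $U:=\Delta\hat X$ and $V:=\Delta\hat S+a\hat S$, equation (2.1) reads

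$$
\hat S\circ U+\hat X\circ V=\alpha\sigma(I-W).
$$

By the definition of $g$, we can write $V=V'+V''$, where $V'$ lies in the scaled space $\mathcal L^\perp$ and $\|V''\|_F=O(ag)$. In particular, $\langle U,V'\rangle=0$.

The operators $M\mapsto\hat S\circ M$ and $M\mapsto\hat X\circ M$ commute and are positive definite. Inverting the first gives $U+\mathcal EV'=R$. Here $\|R\|_F=O(\alpha(d+g))$, and $\mathcal E$ is self-adjoint and positive definite, with $\mathcal E$ and $\mathcal E^{-1}$ bounded. Taking the inner product with $V'$ bounds $V'$, and we obtain

$$
\|U\|_F+\|V\|_F=O(\alpha(d+g)).
$$

This proves (2.4).

A direct computation gives $\hat X_+\circ\hat S_+-\mu_+I=M_1+M_2$, where

$$
M_1:=(1-\alpha)(W-I)-a\,\hat S\circ U,\qquad M_2:=U\circ V.
$$

For any real matrix $M$, $\operatorname{trace}M^2$ is at most the squared Frobenius norm of the symmetric part of $M$. Applied to $\hat X_+\hat S_+-\mu_+I$, this gives

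$$
d_+^2\le\|M_1+M_2\|_F^2\le\|M_1\|_F^2+\|2M_1+M_2\|\,\|U\|_F\|V\|_F .
$$

Lemma 2.1 shows that $\|2M_1+M_2\|=O(1)$. Also $\|M_1\|_F\le d+O(\alpha^2(d+g))$. This proves (2.5). □

### 2.2. Block structure of the relaxation

We return to (P) and (D). Put $\bar x:=\binom1x$, $s:=\bar x^TS\bar x$ and $r:=Tx-c$. With $J:=\begin{pmatrix}1&0\\x&I\end{pmatrix}$, we have

$$
X=J\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}J^T,\qquad J^TSJ=\begin{pmatrix}s&r^T\\r&T\end{pmatrix}. \tag{2.6}
$$

Since $\lambda X^{-1}\preceq S\preceq\omega X^{-1}$, it follows that

$$
r^TT^{-1}r\le s\le\omega,\qquad \lambda T^{-1}\preceq\Sigma\preceq\omega T^{-1},\qquad 0<t-c^TT^{-1}c\le\omega. \tag{2.7}
$$

The last relation uses the identity $s=t-c^TT^{-1}c+r^TT^{-1}r$.

**Lemma 2.3.** *Assume $(\mathrm H_\theta)$. Then*

$$
\sum_i\frac{r_i^2}{y_i+1}\le\omega,\qquad \sum_i(y_i+1)\le n(2\mu+4),\qquad t\ge\frac{\theta^2n}{2\mu+4}. \tag{2.8}
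$$

*If $\lambda\ge4$, then also*

$$
y_i\ge\tfrac34\lambda,\qquad \tfrac23Y\preceq T\preceq\tfrac43Y,\qquad t\le\frac{2n}\lambda+\omega, \tag{2.9}
$$

$$
\|x\|\le\frac{2\sqrt n}\lambda+\sqrt{\frac{2\omega}\lambda},\qquad g\le\frac{5\omega}{\lambda}\sqrt n. \tag{2.10}
$$

**Proof.** The first inequality follows from (2.7) and $0\prec T\preceq Y+I$. The second follows from $t>0$ and $t+e^Ty=(n+1)\mu+\langle C,X\rangle$. By the Cauchy–Schwarz inequality,

$$
t\ge c^TT^{-1}c\ge\sum_i\frac{c_i^2}{y_i+1}\ge\frac{\|c\|_1^2}{\sum_i(y_i+1)},
$$

which gives the third.

Since $\Sigma_{ii}=1-x_i^2\le1$, we have $T_{ii}\ge\lambda(\Sigma^{-1})_{ii}\ge\lambda$. Hence $y_i\ge\lambda-1$. For $\lambda\ge4$, this gives the first two relations in (2.9), and so $T\succeq\frac\lambda2I$. The bounds on $t$ and on $x=T^{-1}(c+r)$ now follow from (2.7), as does $\|\Sigma\|\le2\omega/\lambda$.

The space $\mathcal L^\perp$ consists of the diagonal matrices. We can therefore choose $Z\in\mathcal L^\perp$ with

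$$
J^T(S-Z)J=-\begin{pmatrix}0&(c+Qx)^T\\c+Qx&Q\end{pmatrix}.
$$

As $\|c+Qx\|\le2\sqrt n$, we get $g^2\le8n\|\Sigma\|+n\|\Sigma\|^2\le25n(\omega/\lambda)^2$. □

## 3. Lower bounds in condition number neighbourhoods

### 3.1. A bound independent of the constraints

The following result holds for arbitrary $Q,c,A_i,b_i$. It uses no search direction and no lower bound on $\lambda$.

**Theorem 3.1.** *Suppose that $\omega\le w$ at every point of a polygonal path with $K$ segments. If $t'$ and $t''$ are the values of $t$ at its ends, then*

$$
K\ge\frac{|\sqrt{t''}-\sqrt{t'}|}{2\sqrt w}.
$$

**Proof.** Consider one segment, with dual endpoints $S_0,S_1$. Let $\bar x$ come from the primal midpoint, and put $s_j:=\bar x^TS_j\bar x$. By (2.7) at the midpoint, $s_0+s_1\le2w$.

The first entry of $S_j\bar x$ is $t_j-c^Tx$. The Cauchy–Schwarz inequality for $S_j$ gives

$$
|t_j-c^Tx|\le\sqrt{t_js_j},\quad\text{and hence}\quad \left|\sqrt{t_j}-\sqrt{\max\{c^Tx,0\}}\right|\le\sqrt{s_j}. \tag{3.1}
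$$

Therefore $|\sqrt{t_1}-\sqrt{t_0}|\le\sqrt{s_0}+\sqrt{s_1}\le2\sqrt w$. Sum over the segments. □

Note that (3.1) also holds for any single pair $(X,S)$, with $t$ and $\omega$ in place of $t_j$ and $s_j$.

### 3.2. Binary quadratic programs

**Theorem 3.2.** *Assume $(\mathrm H_\theta)$. A polygonal path in $\mathcal N(\gamma)$ from a point with $\mu\ge96\gamma/\theta^2$ to a point with $\mu\le4$ has at least $\theta^2\sqrt n/(136\gamma)-\frac12$ segments.*

**Proof.** Discard the part of the path before its last point with $\mu=96\gamma/\theta^2$. On the remaining part, $\omega\le\gamma\mu\le w:=96\gamma^2/\theta^2$.

At the first remaining point, $\lambda\ge96/\theta^2$, so (2.9) gives $t'\le\theta^2n/48+w$. At the last point, (2.8) gives $t''\ge\theta^2n/12$. Hence

$$
\sqrt{t''}-\sqrt{t'}\ge\theta\sqrt{n/48}-\sqrt w. \tag{3.2}
$$

Apply Theorem 3.1. □

### 3.3. Higher-order arcs

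Higher-order methods move along curves $(X(\tau),S(\tau))$, $\tau\in[0,1]$, with polynomial entries. In $\mathcal N(\gamma)$, no fixed degree gives a polylogarithmic iteration count.

**Theorem 3.3.** *Fix $\theta$, $\gamma$ and an integer $p\ge1$. There are positive constants $\bar\mu,\kappa,n_0$ with the following property. If $(\mathrm H_\theta)$ holds and $n\ge n_0$, then every continuous path in $\mathcal N(\gamma)$ from $\mu\ge\bar\mu$ to $\mu\le4$ that consists of polynomial arcs of degree at most $p$ has at least $\kappa n^{1/(4p)}$ arcs.*

**Proof.** Implied constants depend only on $\theta,\gamma,p$. For a polynomial $\phi=\sum_j\phi_j\tau^j$ and $R\ge1$, put $|\phi|_R:=(\sum_j\phi_j^2R^{2j})^{1/2}$. There is $B=B(p)\ge1$ such that

$$
\Big(\max_{[0,1]}|\phi|\Big)\,|\psi|_R\le B\,|\phi\psi|_R \tag{3.3}
$$

for all $\phi,\psi$ of degree at most $p$. Indeed, compactness gives $|\phi|_1|\psi|_1=O(|\phi\psi|_1)$. The substitution $\tau\mapsto R\tau$ extends this to every $R$, and $\max_{[0,1]}|\phi|\le\sqrt{p+1}\,|\phi|_R$.

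Put $\mu':=4B\gamma$ and $\bar\mu:=4\gamma(2\mu'+4)/\theta^2$. Pass to a subpath that runs from $\mu=\bar\mu$ to $\mu=\mu'$ and stays between these values. On it, $\lambda\ge4B$, $\omega=O(1)$ and $t=O(n)$. By (2.8) and (2.9), $t$ increases by at least $\theta^2n/(4\mu'+8)-O(1)$. By (3.1), $c^Tx=t+O(\sqrt n)$. Since $\|c\|\le\sqrt n$, the vector $x$ moves a distance $\Omega(\sqrt n)$.

Now consider one arc of the subpath, parametrized by $[0,1]$. Put $\bar y_i:=\max_{[0,1]}y_i$, so that $\bar y_i\ge3B$. The polynomial identity $y_ix_i=c_i+(Qx)_i+r_i$ and (3.3) give

$$
|x_i|_R\le\tfrac12|c_i|+\tfrac12|(Qx)_i|_R+B\,|r_i|_R/\bar y_i .
$$

Each $r_i$ has degree at most $2p$, so $|r_i|_R^2=O\big(R^{4p}\int_0^1r_i^2\big)$. Since $\bar y_i^2\ge y_i+1$, (2.8) gives $\sum_ir_i^2/\bar y_i^2=O(1)$ on $[0,1]$. Put $\xi:=(\sum_i|x_i|_R^2)^{1/2}$. Using $\|Q\|\le1$, we get

$$
\xi\le\tfrac12\sqrt n+\tfrac12\xi+O(R^{2p}).
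$$

With $R:=n^{1/(4p)}$ this gives $\xi=O(\sqrt n)$. Hence $\|x(1)-x(0)\|\le\sqrt p\,\xi/R=O(\sqrt n/R)$, and $\Omega(R)$ arcs are needed. □

## 4. Genericity

### 4.1. Random perturbations

For 0–1 programs, the relevant parameter is $\|Qe\|_1/n$. It is 1-Lipschitz in the spectral norm, so our bounds survive small perturbations of a size that does not depend on $n$. We now show that a random perturbation makes every instance hard.

Let $G$ be symmetric, with independent centered Gaussian entries on and above the diagonal. The variances are $2/n$ on the diagonal and $1/n$ off it.

**Theorem 4.1.** *Let $\bar Q$ be any symmetric matrix with $\|\bar Q\|\le1$, and let $0<\delta\le1$. Put $Q:=\frac14(\bar Q+\delta G)$ and $c:=Qe$. Then $(\mathrm H_{\delta/8})$ holds with probability at least $1-3e^{-n/50}$. On this event, Theorems 3.2, 3.3 and 5.2 apply, with $\theta=\delta/8$, to the relaxation of $\max\{u^TQu:u\in\{0,1\}^n\}$.*

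**Proof.** We have $\Pr(\|G\|>3)\le2e^{-n/4}$; see [5]. Outside this event, $\|Q\|\le1$ and $\|c\|\le\sqrt n$.

The vector $Ge$ is Gaussian with covariance $I+ee^T/n\preceq2I$. The mean absolute value of a Gaussian variable is smallest when it is centered. Hence $\|\bar Qe+\delta Ge\|_1$ has mean at least $\sqrt{2/\pi}\,\delta n$. It is also a $\delta\sqrt{2n}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it is below $\delta n/2$ with probability at most

$$
\exp\big(-(\sqrt{2/\pi}-\tfrac12)^2n/4\big)\le e^{-n/50}. \qquad\square
$$

### 4.2. Warm starts

The results under $(\mathrm H_\theta)$ concern the early part of the central path. One may hope to avoid them by starting at a small gap. The next result shows that even an exactly central start at any fixed gap costs $\Omega(\sqrt n)$ iterations. This holds for every $Q$, on average over the size of a linear term with entries of equal magnitude.

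**Proposition 4.2.** *Consider the binary case with $\|Q\|\le1$ and $c=hv$, where $v\in\{\pm1\}^n$. Let $0<\epsilon\le1$ and $\gamma\ge1$, and put*

$$
H:=\max\{2000,\,2\sqrt{\log(1/\epsilon)}\},\qquad \epsilon':=\epsilon^2/(64H).
$$

*There is a continuous function $k(h)$ on $[1,H]$, with mean value at least*

$$
\frac{\sqrt{n\epsilon/\gamma}}{16H}-1,
$$

*that bounds from below the number of segments of every polygonal path which starts at the central point with $\mu=\epsilon$, satisfies $\omega\le\gamma\epsilon$ throughout, and ends with $\mu\le\epsilon'$.*

**Proof.** Let $f(h)$ be the optimal value of (P). It is $2n$-Lipschitz. Let $f_\epsilon(h)$ be the maximum of $\langle C,X\rangle+\epsilon\log\det X$ over the feasible set. This maximum is attained at the central point, where $r=0$ and $\Sigma=\epsilon T^{-1}$. Write $T_h$ and $\phi(h):=v^Tx$ for the values there. Then $f_\epsilon'=2\phi$.

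Since the duality gap at the central point is at most $2n\epsilon$,

$$
(f-f_\epsilon)(H)-(f-f_\epsilon)(1)\ge\epsilon\,(\log\det T_H-\log\det T_1-2n). \tag{4.1}
$$

By (2.8), $\operatorname{trace}T_1\le6n$, so $\log\det T_1\le1.8n$.

At $h=H$ we have $y_ix_i=Hv_i+(Qx)_i$, with $|x_i|<1$ and $y_i>-1$. Thus $y_i\ge H/2$ for all but at most $4n/H^2$ indices. By interlacing, all but that many eigenvalues of $T_H$ are at least $999$. For each remaining eigenvalue $z$, use $\log z\ge\log\epsilon-\epsilon/z$. Since $\epsilon\operatorname{trace}T_H^{-1}\le n$, we get $\log\det T_H\ge6.9n-2n$. So the right-hand side of (4.1) is at least $\epsilon n$.

Put $\eta:=\epsilon/8$, and let $\psi$ be the value of $v^Tx$ at the end of the path. Then $f(h-\eta)\ge f(h)-2n\epsilon'-2\eta\psi$. That is,

$$
\psi\ge\psi_0(h):=\frac{f(h)-f(h-\eta)-2n\epsilon'}{2\eta}.
$$

Integration, the Lipschitz bound and (4.1) give

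$$
2\int_1^H(\psi_0-\phi)\,dh\ge\epsilon n-2n\eta-\frac{2nH\epsilon'}\eta=\frac{\epsilon n}2 .
$$

Finally, apply Theorem 3.1, together with (3.1) at both ends of the path. Since $h\ge1$, $0\le\phi\le n$ and $\psi\le n$, the number of segments is at least

$$
k(h):=\frac{\psi_0(h)-\phi(h)}{4\sqrt{n\gamma\epsilon}}-1. \qquad\square
$$

## 5. Extension to the wide neighbourhood

We now consider the Newton steps of Section 2.1 in $\mathcal N^-(\beta)$. A standard start is

$$
X=I,\qquad S=4\sqrt n\,I-C. \tag{5.1}
$$

Under $(\mathrm H_\theta)$ and for large $n$, it lies in $\mathcal N^-(1/2)$ and satisfies $\omega\le2\mu$, $d\le\sqrt{3n}$ and $3\sqrt n\le\mu\le5\sqrt n$.

From this start, $\mu$ must fall by a factor of order $\sqrt n$ before it reaches the hardest part of the path. Lemma 2.1 alone would allow $\omega/\mu$ to grow during that time. We rule this out by showing that the steps become short quickly.

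**Lemma 5.1.** *Fix $\theta,\beta,\rho,D$ and $\bar\sigma<1$. There are constants $\mu_*$ and $n_0$ with the following property. Assume $(\mathrm H_\theta)$, $n\ge n_0$, and*

$$
\mu\ge\mu_*,\qquad \beta\mu\le\lambda\le\omega\le\rho\mu,\qquad d\le D\sqrt n .
$$

*Then every Newton step with $\sigma\le\bar\sigma$ satisfies*

$$
a\le730\,\theta^{-3}\sqrt{w\mu/n},\qquad\text{where } w:=\max\{\omega,\Gamma\mu\}. \tag{5.2}
$$

The constant in (5.2) does not depend on $\rho$ or $D$. This is needed in the induction below.

**Proof.** We may assume that $a>0$ and $\mu_*\ge4/\beta$. Implied constants depend on the five fixed parameters. Let $\mathcal I$ be the set of indices $i$ with

$$
|c_i+(Qx)_i|\ge\frac\theta4,\qquad y_i\le\frac{64\mu}{\theta^2},\qquad \Delta y_i\le-\frac a2y_i . \tag{5.3}
$$

We first show that $|\mathcal I|\ge\theta^2n/8$.

By $(\mathrm H_\theta)$ and the Cauchy–Schwarz inequality, at least $\theta^2n/4$ indices have $|c_i|\ge\theta/2$. Discard those with $|(Qx)_i|>\theta/4$ or $|x_i|>\frac12$. By (2.10), there are $O(1+n/\mu^2)$ of them. The others satisfy the first condition in (5.3) and have $\Sigma_{ii}\ge\frac34$. Since

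$$
\sum_iy_i\Sigma_{ii}\le\tfrac32\langle T,\Sigma\rangle\le3n\mu,
$$

at most $\theta^2n/16$ of these violate the second condition.

For the third condition, combine (2.4), (2.6) and (2.10) with $\alpha\le a/(1-\bar\sigma)$. This gives

$$
\|\Sigma^{1/2}(\Delta Y+aT)\Sigma^{1/2}\|_F=O(a\sqrt n).
$$

The left-hand side is monotone in $\Sigma$, and $\Sigma\succeq\frac34\lambda Y^{-1}$. Replacing $\Sigma$ by this bound and keeping the diagonal entries, we get

$$
\sum_i\Big(\frac{\Delta y_i+aT_{ii}}{y_i}\Big)^2=O(a^2n/\mu^2).
$$

Since $T_{ii}\ge\frac23y_i$, each violation of the third condition contributes at least $a^2/36$. So there are $O(n/\mu^2)$ violations. For large $\mu_*$ and $n_0$, we conclude that $|\mathcal I|\ge\theta^2n/8$.

Let $(X_m,S_m)$ be the midpoint of the step. Then $\bar x\bar x^T\preceq X\preceq2X_m$ and $S_+\preceq2S_m$. Lemma 2.1 gives $\lambda_{\max}(X_mS_m)\le w$. Hence $\bar x^TS_+\bar x\le4w$. With $r':=T_+x-c=r+(\Delta Y)x$, it follows that

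$$
\sum_i\frac{(r_i')^2}{y_i+\Delta y_i+1}\le(r')^TT_+^{-1}r'\le4w .
$$

On $\mathcal I$ we have $y_i+\Delta y_i+1\le y_i+1\le65\mu/\theta^2$. Together with (2.8), this yields

$$
\|r'_{\mathcal I}\|+2\|r_{\mathcal I}\|\le4\sqrt{65w\mu}/\theta .
$$

For $i\in\mathcal I$, the identity $y_ix_i=c_i+(Qx)_i+r_i$ and (5.3) give

$$
\frac{a\theta}8\le\frac a2\big(|y_ix_i|+|r_i|\big)\le|\Delta y_i\,x_i|+|r_i|\le|r_i'|+2|r_i| .
$$

Taking Euclidean norms over $\mathcal I$ proves (5.2). □

**Theorem 5.2.** *Assume $(\mathrm H_\theta)$. Let $(X_k,S_k)\in\mathcal N^-(\beta)$, $k=0,\dots,K$, be generated by NT, HKM or dual HKM steps (2.1), with arbitrary $\alpha_k,\sigma_k\in[0,1]$. Suppose that $\omega_0\le M\mu_0$ and $\mu_K\le4$, and put $M':=\max\{M,\Gamma\}$.*

1. *If $\mu_0\ge96/(\beta\theta^2)$, then*
$$
K\ge\frac{\theta}{14}\sqrt{\frac n{M'\mu_0}}-\frac12 .
$$

2. *Let $\bar\sigma<1$. There are positive constants $\bar\mu,\kappa,n_0$, depending only on $\theta,\beta,M,\bar\sigma$, such that the conditions*
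$$
n\ge n_0,\qquad \bar\mu\le\mu_0\le M\sqrt n,\qquad d_0\le M\sqrt n,\qquad \sigma_k\le\bar\sigma\ \text{ for all }k
$$
*imply $K\ge\kappa\sqrt n$.*

Part 2 covers every central point in the stated range. It also covers the start (5.1) when $\beta\le\frac12$.

**Proof.** Put $w_k:=\max\{\omega_k,\Gamma\mu_k\}$. By Lemma 2.1 and $\mu_{k+1}=(1-a_k)\mu_k$,

$$
w_{k+1}\le\frac{w_k}{1+a_k},\qquad \frac{w_{k+1}}{\mu_{k+1}}\le\frac1{1-a_k^2}\cdot\frac{w_k}{\mu_k}. \tag{5.4}
$$

In particular, $\omega\le w_0\le M'\mu_0$ on the whole polygonal path. Under the hypothesis of Part 1, $\lambda_0\ge96/\theta^2$, so (3.2) holds with $w=M'\mu_0$. Theorem 3.1 then proves Part 1.

For Part 2, we first show that no single step reduces a large $\mu$ by more than a constant factor. Since $\mu_k\le\mu_0\le M\sqrt n$,

$$
w_0\mu_k\le w_0\mu_0\le M'M^2n. \tag{5.5}
$$

Suppose that $\mu_k\ge4/\beta$. Theorem 3.1 gives $\sqrt{t_{k+1}}\le\sqrt{t_k}+2\sqrt{w_0}$. By (2.9) and (5.5), $t_{k+1}\le B_1n/\mu_k$ with $B_1=B_1(\beta,M)$. Now (2.8) yields $2\mu_{k+1}+4\ge\theta^2\mu_k/B_1$. Therefore

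$$
1-a_k\ge q:=\frac{\theta^2}{4B_1}\qquad\text{whenever }\ \mu_k\ge\max\{4/\beta,\ 8B_1/\theta^2\}. \tag{5.6}
$$

We choose the remaining constants in the following order.

* Put $B_2:=730\theta^{-3}M\sqrt{M'}$ and $\rho:=M'\exp(2B_2/q)$.
* By (2.5) and (2.10), there is $B_3=B_3(\beta,\rho)$ such that
$$
d_{k+1}^2+n\le(1+B_3\alpha_k^2)(d_k^2+n) \tag{5.7}
$$
whenever $\omega_k\le\rho\mu_k$ and $\mu_k\ge4/\beta$.
* Put $D^2:=(M^2+1)\exp\big(2B_2B_3/(1-\bar\sigma)^2\big)$.
* Take $\mu_*$ and $n_0$ from Lemma 5.1, with $\mu_*$ above the threshold in (5.6). Put $\bar\mu:=2\mu_*$.

Let $K'\le K$ be the first index with $\mu_{K'}<\mu_*$. We claim that

$$
w_k\le\rho\mu_k\quad\text{and}\quad d_k\le D\sqrt n\qquad\text{for all }k\le K'. \tag{5.8}
$$

This holds for $k=0$. Suppose that it holds for all indices up to some $k<K'$. Lemma 5.1 and (5.5) give $a_j\le B_2\sqrt{\mu_j/\mu_0}$ for $j\le k$. Hence

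$$
\sum_{j\le k}a_j^2\le B_2\sum_{j\le k}\frac{\mu_j-\mu_{j+1}}{\sqrt{\mu_j\mu_0}}\le 2B_2\sum_{j\le k}\frac{\sqrt{\mu_j}-\sqrt{\mu_{j+1}}}{\sqrt{\mu_0}}\le2B_2 .
$$

By (5.6), $1/(1-a_j^2)\le\exp(a_j^2/q)$. So (5.4) gives $w_{k+1}\le\rho\mu_{k+1}$. Since $\alpha_j\le a_j/(1-\bar\sigma)$, inequality (5.7) gives $d_{k+1}\le D\sqrt n$. This proves (5.8).

Finally, for $k<K'$, relations (5.2), (5.6) and (5.8) give

$$
\frac1{\mu_{k+1}}-\frac1{\mu_k}=\frac{a_k}{\mu_{k+1}}\le\frac{730\sqrt\rho}{\theta^3q\sqrt n}.
$$

These increments add up to at least $1/(2\mu_*)$. Therefore $K\ge K'\ge\kappa\sqrt n$, with $\kappa:=\theta^3q/(1460\mu_*\sqrt\rho)$. □

**Remark 5.3.** By (5.4), Proposition 4.2 also applies, with $\gamma=\Gamma$, to arbitrary NT, HKM and dual HKM steps in $\mathcal N^-(\beta)$.

**Remark 5.4.** The bounds are asymptotic and their constants are small, so they do not conflict with the low iteration counts observed at moderate sizes. All our results assume feasible iterates. In the wide neighbourhood they do not cover the AHO direction, unequal primal and dual step lengths, or Mehrotra-type corrections.

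Theorem 3.1 does show what such a variant must do. Under $(\mathrm H_\theta)$ with $\theta$ fixed, a feasible method that goes from $\lambda\ge96/\theta^2$ to $\mu\le4$ along $K$ line segments must pass a point where $XS$ has an eigenvalue of size $\Omega(n/K^2)$. We do not know whether the corrections used in practice achieve a polylogarithmic iteration count in this way.
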